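# Dimension-Free Robustness in Linear Bandit Pure Exploration with Independent Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure exploration among $n$ arms whose mean rewards are linear in $d$ features up to an error $\gamma_{\max}$. In the worst case, finding an $\epsilon$-optimal arm with far fewer than $n$ pulls requires $\gamma_{\max}\lesssim\epsilon/\sqrt d$, up to logarithms. We show that the factor $\sqrt d$ disappears when the errors are independent of the linear parameter.

Suppose the features and the parameter lie in the unit ball, the noise is Gaussian with known variance, and the parameter is drawn from an arbitrary known prior after an adversary has fixed the errors. At constant confidence and noise level, our algorithm uses $O(d\log n/\epsilon^2)$ pulls and tolerates errors of order $\epsilon^2/\log(n/\epsilon)$, for every arm set and every prior. If the prior has $K$ support points, it uses $O(d\log K/\epsilon^2)$ pulls and tolerates errors of order $\epsilon/\log(K/\epsilon)$. The latter tolerance is optimal up to the logarithm. Both guarantees fail for dependent errors and for non-adaptive sampling.

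## 1. Introduction

Features allow a learner to search a large set of alternatives while testing only a few. In practice a linear model is never exact, so its usefulness depends on how much model error the search can survive.

Alieva, Cutkosky and Das (2021) combine sequential halving with optimal design to obtain a robust algorithm whose budget scales with $d\log n$. Their bound subtracts a term of order up to $\sqrt d\,\gamma_{\max}$ from the gaps. This loss is unavoidable in the worst case (Du et al., 2020; Lattimore et al., 2020). It suggests that a rich representation may be useless for search even when it predicts every reward accurately.

In that lower bound, however, the errors are chosen with knowledge of the parameter, in order to cancel its effect. The standard Bayesian treatment of model discrepancy takes the two to be independent (Kennedy and O'Hagan, 2001). We ask whether the factor $\sqrt d$ survives under this assumption.

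Independence does not make the errors behave like noise. They persist across pulls and may be arbitrarily coordinated across arms. They can still shift a least-squares prediction by roughly $\sqrt d\,\gamma_{\max}$. Moreover, once the learner adapts its design to the data, the resulting bias depends on the parameter.

**Contributions.** In the model of Section 2, at constant confidence, we prove the following.

- For every arm set and every known prior, independent errors of order $\epsilon^2/\log(n/\epsilon)$ can be tolerated with a budget linear in $d$ (Theorem 1).
- For priors on $K$ points the tolerance improves to order $\epsilon/\log(K/\epsilon)$. For $s$-sparse priors it is of order $\epsilon/(s\log(2d/\epsilon))$ (Theorem 1, Corollary 7).
- Both independence and adaptivity are necessary (Theorem 5).
- The error level need not be known (Corollary 6). If the distribution of the errors is known and the noise is nonzero, no prior on the parameter is needed (Corollary 8).

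For example, take the arms and parameters of the classical lower bound with $n=\exp(d^{0.3})$. Dependent errors of order $d^{-0.35}$ force $\Omega(n)$ pulls. Against any independent errors of the same size, $O(d^{1.3})$ pulls suffice.

### 1.1 Related Work

Van Roy and Dong (2019) discuss the $\sqrt d$ threshold. Pure exploration under worst-case misspecification is also studied by Camilleri et al. (2021), Réda et al. (2021) and Zhu et al. (2022). For kernels, the guarantee of Bogunovic and Krause (2021) multiplies the error by the square root of the information gain.

Known ways to avoid the amplification restrict the geometry or use many more pulls. Maran and Szepesvári (2026) obtain polylogarithmic amplification for kernels with suitable spectral structure. Dong and Yang (2023) obtain constant amplification for $s$-sparse parameters with about $(d/\gamma_{\max})^s$ queries. We restrict the dependence between the errors and the parameter instead. To our knowledge, no published result gives a dimension-free tolerance for all arm sets and priors at a budget linear in $d$.

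Several of our tools come from elsewhere. Measuring progress by the entropy of the optimal arm is due to Russo and Van Roy (2016). Adaptively shaped Gaussian observations underlie stochastic localization (Eldan, 2013). Adding noise to limit the dependence created by adaptivity is central to adaptive data analysis (Dwork et al., 2015). Clipped likelihood ratios go back to Huber (1965), and Simchowitz et al. (2021) analyze incorrect priors in total variation. The new ingredient is a choice of added noise under which the bias barely moves the *posterior*, although it may greatly change the law of the *observations*.

## 2. Problem Setup

There are $n\ge2$ known arms $x_1,\dots,x_n$ in the Euclidean unit ball of $\mathbb R^d$. Without loss of generality they span $\mathbb R^d$. Arm $i$ has mean
$$y_i=\langle x_i,\theta\rangle+\gamma_i,\qquad \gamma_{\max}=\max_i|\gamma_i|.$$
A pull returns $y_i$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known.

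The vector $\gamma$ is unknown, and may depend on the arms, the prior and the algorithm. After it is fixed, $\theta$ is drawn from a known prior $\Pi$ on the unit ball. Random errors independent of $\theta$ are covered by conditioning. Probabilities are over $\theta$, the noise and the algorithm's randomness.

Let $J(\vartheta)$ be the smallest index maximizing $\langle x_i,\vartheta\rangle$. For a target accuracy $\epsilon$, define
$$G_i=\{\vartheta:\langle x_i,\vartheta\rangle\ge\langle x_{J(\vartheta)},\vartheta\rangle-\epsilon\}.$$
Logarithms are natural. We write $\mathrm{TV}$ for total variation distance and $I(\cdot\,;\cdot)$ for mutual information.

## 3. The Algorithm

Fix $\epsilon,\delta\in(0,1]$. We treat two cases together. Each has a step size $h$ and a label $A(\vartheta)$ taking at most $K$ values.

- **Case (a).** The prior is arbitrary. Set $K=n$, $h=1$ and $A(\vartheta)=J(\vartheta)$.
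- **Case (b).** The prior has at most $K$ support points, with $K\ge2$. Set $h=\epsilon$ and $A(\vartheta)=\vartheta$.

For a sufficiently small universal constant $c>0$, let
$$k=\lceil4\log(4/\delta)\rceil,\qquad L=\left\lceil\frac{448\log K}{\epsilon^2}\right\rceil,\qquad \rho=\frac{c\,\delta\epsilon^2}{\log(K/\epsilon)}.$$

The algorithm maintains a distribution $\pi$ over parameters, which we call its belief. Denote its mean by $\bar\theta$ and its covariance by $C$. The subroutine `Measure` of Section 4 uses $N=\lceil45d(1+\sigma^2)\rceil$ pulls. It returns a matrix $Q\succ0$ and a vector
$$Z=\theta+u+W,\qquad W\sim N(0,Q^{-1}),\tag{1}$$
where the unknown bias $u$ is determined by $\pi$ and $\gamma$. Define
$$\ell_Z(\vartheta)=\exp\Big((\vartheta-\bar\theta)^\top Q(Z-\bar\theta)-\tfrac12(\vartheta-\bar\theta)^\top Q(\vartheta-\bar\theta)\Big).$$

**Algorithm 1: `BeliefHalving`**

1. Set $\pi=\Pi$ and start an empty shortlist.
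2. Run $k$ phases, each with two steps.
   - While $\pi(G_i)<1/2$ for all $i$ and the phase has used fewer than $L$ rounds, run a round. In a round, obtain $(Q,Z)$ from `Measure`$(\pi)$ and replace $\pi$ by
   $$\pi^+(d\vartheta)\propto\min\{\ell_Z(\vartheta),1/\rho\}\,\pi(d\vartheta).$$
   - If $\pi(G_i)\ge1/2$ for some $i$, add the first such $i$ to the shortlist and condition $\pi$ on the complement of $G_i$. If that complement has mass zero, go to step 3.
3. Pull each shortlisted arm $M=\lceil8(1+\sigma^2)\epsilon^{-2}\log(8k/\delta)\rceil$ times and return the one with the largest average. If the shortlist is empty, return any arm.

**Theorem 1.** *In the setting of Section 2, suppose that*
$$\gamma_{\max}\le\frac{c\,\delta\epsilon^2}{\log(n/\epsilon)}\ \text{ in case (a)},\qquad\text{or}\qquad\gamma_{\max}\le\frac{c\,\delta\epsilon}{\log(K/\epsilon)}\ \text{ in case (b)}.$$
*Then with probability at least $1-\delta$, `BeliefHalving` returns an arm $\hat\imath$ with $y_{\hat\imath}\ge\max_iy_i-3\epsilon$. The number of pulls is always at most*
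$$k(LN+M)=O\!\left(\frac{(1+\sigma^2)\big(d\log K+\log(2/\delta)\big)\log(2/\delta)}{\epsilon^2}\right).$$

In both cases the hypothesis reads $h\gamma_{\max}\le\rho$. In case (b) the algorithm stores $K$ weights, and its computation is polynomial in $n$, $K$ and the budget. We make no efficiency claim for general priors.

The proof rests on two lemmas about a single round, both proved in Appendix A. Suppose that $\theta\sim\pi$. An observer who knew $\gamma$ would have the posterior
$$\pi^\circ(d\vartheta)\propto\ell_{Z-u}(\vartheta)\,\pi(d\vartheta).$$
The first lemma says that the algorithm nearly computes this posterior.

**Lemma 2.** *If $\theta\sim\pi$ and $h\gamma_{\max}\le\rho$, then $\mathbb E\,\mathrm{TV}(\pi^\circ,\pi^+)\le21\rho$.*

The second says that the round is informative.

**Lemma 3.** *If $\theta\sim\pi$ and $\pi(G_i)<1/2$ for every $i$, then $I(A(\theta);Z)\ge\epsilon^2/112$.*

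**Proof of Theorem 1.** Fix $\gamma$. We compare the real run with a *shadow run* that starts from the same $\theta$ and uses the same randomness. It differs in two ways.

First, after each round its hidden parameter is updated by a maximal coupling from $\pi^\circ$ to $\pi^+$. That is, the parameter is kept with probability $\min\{1,d\pi^+/d\pi^\circ\}$, and is otherwise redrawn from the normalized positive part of $\pi^+-\pi^\circ$. Second, when an arm $i$ is shortlisted while the hidden parameter lies in $G_i$, the shadow run stops and *succeeds*.

The following invariant holds in the shadow run:

> Given the vectors $Z$ observed so far, and given that the run has not stopped, the hidden parameter has law $\pi$.

It holds initially because $\theta$ is independent of $\gamma$. Within a round, $Q$ and $u$ are functions of the earlier vectors $Z$. By (1), observing the new $Z$ changes the conditional law to $\pi^\circ$, and the coupling then changes it to $\pi^+$. Finally, not stopping when $i$ is shortlisted conditions the law on the complement of $G_i$, which is the algorithm's own update. We may therefore apply Lemmas 2 and 3 in every round.

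*Each phase succeeds with conditional probability at least $1/4$.* Let $H(\pi)\in[0,\log K]$ be the entropy of the label under $\pi$. By Lemma 3, in every round
$$H(\pi)-\mathbb EH(\pi^\circ)\ge\epsilon^2/112.$$
Two distributions on $K$ points at total variation distance $t$ have entropies differing by at most $t\log(eK/t)$. This follows from Fano's inequality applied to a maximal coupling. The bound is increasing and concave on $[0,1]$, so Lemma 2 gives
$$\mathbb EH(\pi^+)-\mathbb EH(\pi^\circ)\le21\rho\log\frac{eK}{21\rho}\le\frac{\epsilon^2}{224},$$
where the last step holds for small enough $c$.

Thus each round lowers the entropy by at least $\epsilon^2/224$ in conditional expectation. If $\tau\le L$ is the number of rounds in the phase, summing these decrements gives
$$\mathbb E\tau\le224\log K/\epsilon^2\le L/2.$$
With probability at least $1/2$ we have $\tau<L$, so the phase shortlists an arm $i$. By the invariant, the hidden parameter then lies in $G_i$ with probability at least $1/2$.

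*The two runs rarely separate.* The shadow run fails to succeed with probability at most $(3/4)^k\le\delta/4$. It uses at most $4$ phases in expectation, and hence at most $4L$ rounds. By Lemma 2, its parameter is ever redrawn with probability at most $84\rho L$. This is at most $\delta/4$ for small enough $c$.

Until the first redraw, the two runs coincide. Hence, with probability at least $1-\delta/2$, the real shortlist contains an arm $i$ with $\theta\in G_i$. This arm satisfies
$$y_i\ge\max_jy_j-\epsilon-2\gamma_{\max}.\tag{2}$$

In step 3, all averages are within $\epsilon/2$ of their means except with probability $\delta/4$. So with probability at least $1-3\delta/4$, the returned arm loses at most $2\epsilon+2\gamma_{\max}$. For small enough $c$ this is at most $5\epsilon/2$. ∎

## 4. Choosing the Measurement

We now construct `Measure`. It deliberately adds noise to a least-squares estimate, with a covariance adapted to both the belief and the plausible best arms.

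As in Alieva et al. (2021), we round designs using Theorem 2.1 of Allen-Zhu et al. (2017). We need the following special case.

> **Rounding.** Let $V=\sum_i\mu_ix_ix_i^\top\succ0$ for a probability vector $\mu$, and let $N\ge45d$. One can find in polynomial time arms $z_1,\dots,z_N$, with repetitions allowed, such that $\sum_tz_tz_t^\top\succeq NV/3$.

This is their theorem with accuracy parameter $1/3$ and criterion $S\mapsto\lambda_{\max}(V^{1/2}S^{-1}V^{1/2})$.

**Algorithm 2: `Measure`$(\pi)$**

1. Let $p$ be the law of $J(\vartheta)$ under $\pi$. Set $V=\sum_i\big(\tfrac{p_i}2+\tfrac1{2n}\big)x_ix_i^\top$.
2. Set $B=h^{-2}C+V+d^{-2}V^{-1}$ and $Q=B^{-1/2}(B^{1/2}VB^{1/2})^{1/2}B^{-1/2}$.
3. Pull $N$ arms with $S=\sum_tz_tz_t^\top\succeq NV/3$, and compute the least-squares estimate $\hat\theta$.
4. Return $Q$ and $Z=\hat\theta+W'$, where $W'\sim N(0,Q^{-1}-\sigma^2S^{-1})$ is drawn independently. Discard the rewards.

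**Theorem 4.** *`Measure` is well defined. Its output has the form (1), where $u$ is determined by $\pi$ and $\gamma$, and $W$ has law $N(0,Q^{-1})$ given $\theta$ and the past. Writing $\iota=\operatorname{tr}(QC)$, we have*
$$Q\preceq I,\qquad u^\top QCQu\le3h^2\gamma_{\max}^2,\qquad\sum_ip_i\,x_i^\top Q^{-1}x_i\le4+\frac{2\iota}{h^2}.\tag{3}$$

**Proof.** The matrix $Q$ is positive definite and satisfies $QBQ=V$. Keeping one summand of $B$ at a time gives
$$QCQ\preceq h^2V,\qquad QVQ\preceq V,\qquad QV^{-1}Q\preceq d^2V.$$
Evaluating the second inequality on the eigenvectors of $Q$ shows that $Q\preceq I$. The third says that $(V^{-1/2}QV^{-1/2})^2\preceq d^2I$, so $Q\preceq dV$. Therefore
$$\sigma^2S^{-1}\preceq\frac{3\sigma^2}NV^{-1}\preceq(dV)^{-1}\preceq Q^{-1},$$
and step 4 is valid.

Let $\gamma_{(t)}$ be the error of the arm $z_t$. Then $\hat\theta$ equals $\theta+u$ plus $N(0,\sigma^2S^{-1})$ noise, where $u=S^{-1}\sum_tz_t\gamma_{(t)}$. This proves (1).

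Least squares is an orthogonal projection, so $u^\top Su\le N\gamma_{\max}^2$. It follows that
$$u^\top QCQu\le h^2u^\top Vu\le3h^2\gamma_{\max}^2.$$

Finally, using $\operatorname{tr}V\le1$, $Q\preceq I$ and $Q\preceq dV$,
$$\operatorname{tr}(Q^{-1}V)=\operatorname{tr}(BQ)=h^{-2}\iota+\operatorname{tr}(QV)+d^{-2}\operatorname{tr}(QV^{-1})\le h^{-2}\iota+2.$$
The last inequality in (3) follows because $\sum_ip_ix_ix_i^\top\preceq2V$. ∎

The middle inequality in (3) is where the dimension disappears. The bias changes the log-likelihood of $\vartheta$ by $(\vartheta-\bar\theta)^\top Qu$. This can be large for particular hypotheses, but its root mean square under the belief is at most $\sqrt3\,h\gamma_{\max}$. Independence makes the true parameter a typical hypothesis. Clipping stops the exceptional hypotheses from taking over the belief before the next design is computed.

## 5. Lower Bounds

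The next theorem shows which features of Theorem 1 are necessary. Part (i) is the construction of Du et al. (2020) and Lattimore et al. (2020), included for comparison. The proof is in Appendix B.

**Theorem 5.** *Let $n\ge d$, $\alpha=\sqrt{8\log n/d}\le1/20$, $\Delta\in(0,1]$ and $\sigma=0$. There are $n$ unit-norm arms and a prior on $n$ points of the unit ball with the following properties.*

*(i) For some errors depending on $\theta$, with $\gamma_{\max}\le\alpha\Delta$, every algorithm making $T$ pulls returns a $\Delta/2$-optimal arm with probability at most $(T+1)/n$.*

*(ii) For some errors independent of $\theta$, with $\gamma_{\max}\le3\alpha\Delta$, every non-adaptive algorithm making $T$ pulls does so with probability at most $1/4+(4T+6)/n$.*

*(iii) If the prior is replaced by $\theta=0$, the conclusion of (i) holds for some independent errors with $\gamma_{\max}=\Delta$.*

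Thus, for budgets much smaller than $n$, giving up either independence or adaptivity reduces the tolerance to $O(\epsilon\sqrt{\log n/d})$. By part (iii), no such budget allows a tolerance above $O(\epsilon)$. At constant confidence, case (b) of Theorem 1 is therefore optimal in tolerance up to its logarithm.

## 6. Fixed Budgets and Other Priors

We give three consequences of Theorem 1, proved in Appendix C. The first takes a budget as input and needs no knowledge of the error level.

**Corollary 6.** *In the setting of Section 2, let $0<\gamma_{\max}\le1$ and $T\ge2$. There is an algorithm that makes at most $T$ pulls, does not know $\gamma_{\max}$, and with probability at least $0.9$ satisfies*
$$\max_iy_i-y_{\hat\imath}=O\!\left(\mathcal E+(1+\sigma)\sqrt{\frac{d\log K+\log^2T}T}\right).$$
*Here $\mathcal E=\sqrt{\gamma_{\max}\log(n/\gamma_{\max})}$ in case (a), and $\mathcal E=\gamma_{\max}\log(K/\gamma_{\max})$ in case (b).*

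The linear tolerance of case (b) extends to continuous priors with small covers. We state the sparse case.

**Corollary 7.** *In the setting of Section 2, suppose $\Pi$ is supported on $s$-sparse vectors. If $\gamma_{\max}\le c'\epsilon/(s\log(2d/\epsilon))$ for a universal constant $c'>0$, then $O\big((1+\sigma^2)\,ds\log(2d/\epsilon)/\epsilon^2\big)$ pulls suffice to find a $3\epsilon$-optimal arm with probability at least $0.9$.*

Lastly, knowledge of the prior can be exchanged for knowledge of the error distribution. That distribution may have arbitrary dependence across arms.

**Corollary 8.** *Let $\sigma>0$, and let $\gamma$ be drawn from a known distribution that satisfies the bound of case (a) almost surely. There exists an algorithm with the budget of case (a) that, for every fixed $\theta$ in the unit ball, returns a $4\epsilon$-optimal arm with probability at least $1-2\delta$.*

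## 7. Conclusion

For norm-bounded linear bandits with a known prior, the $\sqrt d$ barrier requires errors that depend on the parameter. Under independence, a budget linear in $d$ tolerates an error level that does not depend on $d$.

We do not know whether the tolerance for arbitrary priors can be improved from $\epsilon^2$ to $\epsilon$, up to logarithms. We also do not know whether the logarithms are necessary, or whether case (a) can be implemented efficiently from samples of the prior. The constants have not been optimized.

## A. Missing Proofs from Section 3

Throughout this appendix, $\pi$ and $\gamma$ are fixed, so $Q$ and $u$ are deterministic. Put $Y=Z-u=\theta+W$.

**Proof of Lemma 2.** Let $\mathbb E_0$ denote expectation under the reference law $Y\sim N(\bar\theta,Q^{-1})$. The density of $N(\vartheta,Q^{-1})$ with respect to this law is $\ell=\ell_Y(\vartheta)$. Since $Q\preceq I$ and $\|\vartheta-\bar\theta\|\le2$,
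$$\mathbb E_0\ell=1,\qquad\mathbb E_0\ell^2=\exp\big((\vartheta-\bar\theta)^\top Q(\vartheta-\bar\theta)\big)\le e^4.$$
Let $v(\vartheta)=(\vartheta-\bar\theta)^\top Qu$. Then $\ell_Z=\ell e^{v}$, and (3) gives
$$\mathbb E_\pi v^2=u^\top QCQu\le3\rho^2.$$

The measures $\pi^\circ$ and $\pi^+$ are the normalizations of $\ell\,\pi$ and $\tilde\ell\,\pi$, where $\tilde\ell=\min\{\ell e^v,1/\rho\}$. By the triangle inequality,
$$\mathrm{TV}(\pi^\circ,\pi^+)\le\frac{\mathbb E_\pi|\ell-\tilde\ell|}{\mathbb E_\pi\ell}.$$
The denominator is exactly the density of the true marginal of $Y$ with respect to the reference law. Hence
$$\mathbb E\,\mathrm{TV}(\pi^\circ,\pi^+)\le\mathbb E_\pi\mathbb E_0|\ell-\tilde\ell|.$$

We now bound the integrand:
$$
\begin{aligned}
|\ell-\tilde\ell|&\le(\ell-1/\rho)_++\big|\min\{\ell,1/\rho\}-\min\{\ell e^v,1/\rho\}\big|\\
&\le\frac{\rho\ell^2}4+2|v|\ell+\frac{\mathbf 1\{v>1\}}\rho.
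\end{aligned}
$$
Here we used $|e^v-1|\le2|v|$ for $v\le1$. Taking expectations and applying the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E\,\mathrm{TV}(\pi^\circ,\pi^+)\le\big(e^4/4+2\sqrt3+3\big)\rho<21\rho.\qquad∎$$

For Lemma 3 we use a standard change-of-measure bound.

**Lemma 9.** *If $\mathbb E_P\phi^2\le b$ and $\mathbb E_{P'}\phi^2\le b$, then $(\mathbb E_P\phi-\mathbb E_{P'}\phi)^2\le4b\,\mathrm{KL}(P\|P')$.*

**Proof.** Let $f,f'$ be densities of $P,P'$. Write $f-f'=(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$ and apply Cauchy–Schwarz. The claim follows from
$$\int\phi^2(\sqrt f+\sqrt{f'})^2\le4b,\qquad\int(\sqrt f-\sqrt{f'})^2\le\mathrm{KL}(P\|P').\qquad∎$$

**Proof of Lemma 3.** Since $u$ is deterministic, we may replace $Z$ by $Y$. Let $J=J(\theta)$, and let $J'$ be an independent copy. Every fixed arm has linear regret above $\epsilon$ with probability more than $1/2$, so
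$$\mathbb E\langle x_J,Y\rangle-\mathbb E\langle x_{J'},Y\rangle=\mathbb E\langle x_J-x_{J'},\theta\rangle\ge\epsilon/2.$$
By (3), both $\langle x_J,Y\rangle$ and $\langle x_{J'},Y\rangle$ have second moment at most $5+2\iota/h^2$. Applying Lemma 9 to the laws of $(J,Y)$ and $(J',Y)$ gives
$$\epsilon^2/4\le(20+8\iota/h^2)\,I(J;Y).\tag{4}$$

In case (a), $h=1$ and $\iota\le\operatorname{tr}C\le1$. Thus $I(J;Y)\ge\epsilon^2/112$.

In case (b), consider $\phi(\vartheta,Y)=(\vartheta-\bar\theta)^\top Q(Y-\bar\theta)$. Its mean is $\iota$ under the joint law of $(\theta,Y)$, and zero under the product of the marginals. Under either law, $W$ contributes $\iota$ to its second moment. The term $\theta-\bar\theta$ contributes at most $4\iota$, by Cauchy–Schwarz and $(\theta-\bar\theta)^\top Q(\theta-\bar\theta)\le4$. Lemma 9 with $b=5\iota$ therefore gives $\iota\le20\,I(\theta;Y)$.

Write $I(\theta;Y)=a\epsilon^2$. Since $h=\epsilon$ and $I(J;Y)\le I(\theta;Y)$, inequality (4) yields
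$$1/4\le(20+160a)a.$$
The right side is increasing in $a$ and is below $1/4$ at $a=1/112$. Hence $a\ge1/112$. ∎

## B. Proof of Theorem 5

There are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with $|\langle x_i,x_j\rangle|\le\alpha$ for all $i\ne j$ (Lattimore et al., 2020, Lemma 3.1). Let $i_0$ be uniform on $[n]$ and set $\theta=\Delta x_{i_0}$.

**(i)** Set $\gamma_j=-\Delta\langle x_j,x_{i_0}\rangle\mathbf 1\{j\ne i_0\}$. Then $y_{i_0}=\Delta$ and every other mean is zero. Fix the algorithm's randomness. On an all-zero history it pulls or returns at most $T+1$ arms, and it can succeed only if $i_0$ is one of them.

**(ii)** Draw $i_1,i_2,i_3$ independently and uniformly, and set
$$\gamma_j=\Delta\sum_{r=1}^3\langle x_j,x_{i_r}\rangle\mathbf 1\{j\ne i_r\}.$$
These errors are independent of $\theta$ and bounded by $3\alpha\Delta$. Arm $i_0$ beats every other arm by at least $(1-7\alpha)\Delta>\Delta/2$.

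For a non-adaptive algorithm, except with probability $(4T+6)/n$, the four indices are distinct and none of them is pulled. On this event, a pull of arm $j$ returns $\Delta\langle x_j,\sum_{r=0}^3x_{i_r}\rangle$. Both the event and the observations are symmetric in the four indices. The algorithm therefore returns $i_0$ with conditional probability at most $1/4$.

**(iii)** Set $\theta=0$ and $\gamma_j=\Delta\mathbf 1\{j=i_0\}$. The rewards are those of part (i). ∎

## C. Proofs for Section 6

**Proof of Corollary 6.** Set $\delta=1/10$. Run steps 1 and 2 of Algorithm 1 separately for $\epsilon=1,\frac12,\frac14,\dots$, for as long as the budgets $kLN$ sum to at most $T/2$. These budgets grow geometrically, so the smallest accuracy used is
$$\epsilon_0=O\big((1+\sigma)\sqrt{d\log K/T}\big).$$

The hypothesis of Theorem 1 holds whenever $\epsilon\ge C_0\mathcal E$, for a universal constant $C_0$. If no run is affordable, or if $C_0\mathcal E>1$, the claim is trivial because all gaps are at most $4$. Otherwise some run satisfies the hypothesis with $\epsilon\le2\max\{\epsilon_0,C_0\mathcal E\}$. By (2), its shortlist contains an $O(\epsilon_0+\mathcal E)$-optimal arm with probability at least $0.95$.

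The shortlists contain $m=O(\log T)$ arms in total, and $m\le T/2$. Divide the remaining pulls evenly among them and return the arm with the largest average. With probability at least $0.95$, this selection loses
$$O\big(\sigma\sqrt{m\log(2m)/T}\big)=O(\sigma\log T/\sqrt T).\qquad∎$$

**Proof of Corollary 7.** Set $\delta=1/10$ and $\eta=c_1\epsilon^2/d$, for a small universal constant $c_1$. The $s$-sparse vectors of the unit ball have an $\eta$-net of size at most $K=\lceil(3d/\eta)^s\rceil$, so $\log K=O(s\log(2d/\epsilon))$. Let $\theta'$ be the net point nearest to $\theta$. Run case (b) with the law of $\theta'$ as the prior.

Replacing $\theta$ by $\theta'$ moves the conditional mean of each $Z$ by at most $\eta$, while its covariance is $Q^{-1}\succeq I$. By the chain rule and Pinsker's inequality, the law of the shortlist changes by at most $\eta\sqrt{kL}/2$ in total variation. This is at most $\delta/4$ for small enough $c_1$.

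The proof of Theorem 1 now shows that, with probability at least $1-3\delta/4$, some shortlisted arm $i$ has $\theta'\in G_i$. This arm loses at most $\epsilon+2\eta+2\gamma_{\max}\le2\epsilon$. Step 3 loses at most a further $\epsilon$, except with probability $\delta/4$. ∎

**Proof of Corollary 8.** Let $T$ be the budget of case (a), and let $\Theta$ be a finite $\eta$-net of the unit ball. To each algorithm making at most $T$ pulls, associate its vector of probabilities of failing to return a $3\epsilon$-optimal arm. The vector is indexed by $\theta\in\Theta$, and each entry is averaged over $\gamma$. Since algorithms may randomize, these vectors form a convex set $\mathcal R$.

Suppose $\mathcal R$ were disjoint from the open convex set $\{r:\max_\theta r_\theta<\delta\}$. A separating hyperplane would have a nonnegative normal. After normalization, it would give a prior on $\Theta$ under which every algorithm fails with probability at least $\delta$. This contradicts the bound $3\delta/4$ in the proof of Theorem 1. So some algorithm fails with probability below $\delta$ at every point of $\Theta$.

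Moving $\theta$ by at most $\eta$ changes each mean by at most $\eta$. It changes the joint law of $\gamma$ and the transcript by at most $\eta\sqrt T/(2\sigma)$ in total variation. Choosing $\eta\le\min\{\epsilon/2,\,2\sigma\delta/\sqrt T\}$ completes the proof. ∎
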